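\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\textnormal{Tr}}
\newcommand{\w}{\bm{w}}
\newcommand{\wh}{\widehat{\bm{w}}}
\newcommand{\e}{\bm{e}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\V}{\bm{V}}
\newcommand{\Sh}{\widehat{\bm{S}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\bm{\mathcal{M}}}
\newcommand{\one}{\mathds{1}_N}

\title{The Exact Price of Unbiased Compression\\ in Adaptive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest compression loss attainable by agents that solve a regression problem by diffusion, when compression must leave the iterates {\em unchanged on average}. Let $\mu$ be the step-size and let agent $k$ send $r_k$ nats per iteration. For small step-sizes and low rates, agent $k$ contributes $\mu^2c_k^2\ln^2(1/r_k)/(2\pi^2r_k)$ to the optimal loss of every other agent, where $c_k$ is its Perron weight times the trace of the square root of its gradient noise covariance. The lower bound holds on every graph and for all strategies, including nonlinear and interactive ones. It is attained on fully connected graphs, with no delay and in every fixed dimension, by a strategy that performs {\em half} of an integration before compression and half after it. On every strongly connected graph it is attained up to a constant factor, and on large graphs with a small relay backbone the factor for a total budget tends to one. Consequently, unbiased compression preserves the uncompressed performance if, and only if, the rate dominates $\mu\ln^2(1/\mu)$. We also obtain the exact saving that a small bias allows, and the optimal allocation of a bit budget.
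\end{abstract}

\section{Introduction}
Networks that learn from streaming data spend much of their resources on communication. {\em Diffusion} strategies with constant step-size~\cite{Sayed} allow such networks to adapt continually, but in their basic form they exchange a real vector at every iteration. A common remedy is to encode these vectors with randomized {\em unbiased} operators~\cite{QSGD,ACTC}. In a regression problem this choice has a strong consequence: given the data, the compressed iterates average exactly to the uncompressed ones. Compression then adds fluctuations but no lag, and the mean-square-error (MSE) is the uncompressed error plus a {\em compression loss}.

Carpentiero, Matta, and Sayed~\cite{Source} studied this loss for the ACTC (adapt-compress-then-combine) strategy. They bounded it by a term of the order of the step-size, which involves the Perron eigenvector and the gradient noise, and they minimized the bound to distribute a bit budget. Their analysis concerns one algorithm. It leaves open how small the loss can be at given bit rates, and which allocation is best once the algorithm is also free.

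Earlier work approaches these questions from three sides. $i)$ Error feedback moves the effect of compression to higher-order terms~\cite{DEF,CED}. In particular, \cite{DEF} attains the uncompressed first-order MSE at a bounded bit rate. These are guarantees for specific algorithms. $ii)$ Lower bounds for unbiased compression concern a single compression step~\cite{Safaryan,Jiang}, or algorithms that must use a worst-case operator from a given class~\cite{Huang,He}. They do not cover codes designed across time. $iii)$ Causal multiterminal rate-distortion theory~\cite{Kostina} treats Gaussian sources of diverging dimension, with no constraint on the bias. The closest information-theoretic result is the rate-distortion function of one stationary Gaussian source under source-uncorrelated distortion~\cite{Derpich}. Its standard realization by dithered scalar quantization is guaranteed only up to a fixed fraction of a bit per sample, which exceeds the entire rate considered here.

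Our construction borrows from two other areas. Splitting a filter evenly between encoder and decoder is the half-whitening principle of waveform coding~\cite{Jayant}. In differential privacy, the square root of the summation operator gives the constant $\ln^2n/\pi^2$ for counting over $n$ steps, and the nuclear norm of that operator gives lower bounds~\cite{FHU,HUU}. A similar squared logarithm occurs in private regression with correlated noise~\cite{Choquette}. To obtain an exact law for {\em bits}, we need a converse for interacting agents with non-Gaussian data, and a zero-delay code that wastes a vanishing fraction of a vanishing rate.

This work makes three contributions.
\begin{itemize}
\item We prove a lower bound on the loss of each agent, in terms of the rates and of the tolerated bias, which holds for all strategies and graphs.
\item We construct a strategy that matches it, including the constant, on fully connected graphs. A bank of integrators of {\em complex} order turns one gradient stream into many nearly uncorrelated ones, so that efficient vector compression is possible even for a scalar parameter.
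\item We derive the optimal allocation of a total budget, and show that relaying has negligible cost on large graphs with a small backbone.
\end{itemize}

{\bf Notation}. Random quantities are in boldface. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\bm{x}\|_2=(\E\|\bm{x}\|^2)^{1/2}$. Time averages are denoted by $\langle a_i\rangle=\limsup_{T\to\infty}T^{-1}\sum_{i\le T}a_i$. Dropping the agent index stacks the vectors of all agents. The imaginary unit is $\imath$. Lengths are in nats (one bit is $\ln 2$ nats). Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\mu\to0$ for a fixed network, and $C$ denotes constants independent of $\mu$.

\section{Background}
Each of $N\ge2$ agents observes
\begin{equation}
\bm{d}_{k,i}=\bm{u}_{k,i}^{\top}w^o+\bm{v}_{k,i},\qquad i=1,2,\ldots,
\end{equation}
where $w^o\in\mathbb{R}^M$ is unknown. By {\em the data} we mean all regressors and noises, at all agents and times.

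\begin{assumption}[{\bf Data}]\label{as:data}
The pairs $(\bm{u}_{k,i},\bm{v}_{k,i})$ are independent across agents and i.i.d.\ over time. The noise is independent of the regressor, with zero mean and finite variance $\sigma_{v,k}^2>0$. The regressors have finite fourth moments. The matrices $R_{u,k}=\E\,\bm{u}_{k,i}\bm{u}_{k,i}^\top$ are nonzero and their sum is positive definite.\hfill$\square$
\end{assumption}

\begin{assumption}[{\bf Network}]\label{as:net}
The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. Whenever $a_{\ell k}>0$, agent $k$ hears the transmissions of agent $\ell$.\hfill$\square$
\end{assumption}

The communication graph may have more edges than $A$ uses. We denote the Perron eigenvector by $p$, so that $Ap=p$, $p_k>0$ and $\sum_kp_k=1$. For a stacked vector $x$ we set $\bar{x}=\sum_kp_kx_k$.

\subsection{The Uncompressed Recursion}
Agent $k$ has step-size $\alpha_k\mu$, with $\alpha_k>0$ fixed. Its scaled stochastic gradient is
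\begin{equation}\label{eq:grad}
\bm{g}_{k,i}(w)=2\alpha_k\bm{u}_{k,i}(\bm{u}_{k,i}^\top w-\bm{d}_{k,i})=\bm{s}_{k,i}+\bm{H}_{k,i}(w-w^o),
\end{equation}
where $\bm{H}_{k,i}=2\alpha_k\bm{u}_{k,i}\bm{u}_{k,i}^\top$. The gradient noise $\bm{s}_{k,i}=-2\alpha_k\bm{u}_{k,i}\bm{v}_{k,i}$ has covariance $R_{s,k}=4\alpha_k^2\sigma_{v,k}^2R_{u,k}$. Fix $\zeta\in(0,1]$, and let $\cA=A\otimes I_M$ and $\cA_\zeta=(1-\zeta)I+\zeta\cA$. Our reference is
\begin{equation}\label{eq:ref}
\w_i=\cA_\zeta^\top\w_{i-1}-\mu\zeta\cA^\top\bm{g}_i(\w_{i-1}),\qquad \w_0=0.
\end{equation}
This is ACTC with the compression operators replaced by the identity. For $\zeta=1$ it is adapt-then-combine diffusion.

\begin{property}[{\bf Uncompressed steady state}]\label{pr:ref}
For all $k$,
\begin{equation}
\limsup_{i\to\infty}\|\w_{k,i}-w^o\|_2=O(\sqrt\mu),\qquad \limsup_{i\to\infty}\|\w_{k,i}-\bar\w_i\|_2=O(\mu).
\end{equation}
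\end{property}
\begin{IEEEproof}
These bounds are standard~\cite{Sayed}. Appendix~\ref{app:rec} includes a proof.
\end{IEEEproof}

\subsection{Compressed Strategies}
The agents have private randomness and a shared random seed, all independent of the data. At each iteration they send finitely many messages, one after another. The seed and the earlier messages determine whether another message follows, who sends it, and which prefix-free code is used. Thus timing carries no free information. A message is any function of what its sender knows at that moment. At the end of iteration $i$, agent $j$ outputs any function $\y_{j,i}$ of what it knows, including its own data.

The {\em rate} of an agent is the time average of the expected length of its transmissions. The {\em compression loss} and the {\em bias} of agent $j$ are
\begin{equation}
\mathscr{L}_j=\big\langle\E\|\y_{j,i}-\w_{j,i}\|^2\big\rangle,\qquad
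\mathscr{B}_j=\Big\langle\E\big\|\E[\y_{j,i}\,|\,\textnormal{data}]-\w_{j,i}\big\|^2\Big\rangle.
\end{equation}
Note that $\mathscr{B}_j\le\mathscr{L}_j$. A strategy is {\em unbiased} if $\E[\y_{j,i}\,|\,\textnormal{data}]=\w_{j,i}$ for all $j$ and $i$. In that case
\begin{equation}\label{eq:pyth}
\E\|\y_{j,i}-w^o\|^2=\E\|\w_{j,i}-w^o\|^2+\E\|\y_{j,i}-\w_{j,i}\|^2,
\end{equation}
so $\mathscr{L}_j$ is exactly the excess MSE. ACTC started at zero is unbiased: given the data, its recursion is affine and is driven by zero-mean compression errors.

\subsection{Two Coding Tools}
Let $a_m(\theta)=\prod_{l=1}^m(l-\frac12+\imath\theta)/l$ be the coefficient of $z^m$ in $(1-z)^{-1/2-\imath\theta}$, an integrator of order $\frac12+\imath\theta$. For an integer $K\ge3$ set $\theta_l=l/K^2$ and
\begin{equation}
f_m=\frac{1}{\sqrt K}\,\textnormal{col}\big\{\textnormal{Re}\,a_m(\theta_l),\ \textnormal{Im}\,a_m(\theta_l)\big\}_{l=1}^K\in\mathbb{R}^{2K},\qquad h_n=\sum_{m=0}^{n-1}\|f_m\|^2.
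\end{equation}

\begin{property}[{\bf Half-order filter bank}]\label{pr:bank}
For every $t\ge0$,
\begin{equation}\label{eq:fact}
\sum_{m=0}^tf_m^\top f_{t-m}=1.
\end{equation}
For fixed $K$ and $m\to\infty$, $\|f_m\|=O(m^{-1/2})$ and $\|f_m-f_{m-1}\|=O(m^{-3/2})$. Moreover,
\begin{equation}\label{eq:gram}
1\le\lim_{n\to\infty}\frac{\pi h_n}{\ln n}\le\cosh\frac{\pi}{K},\qquad
\sum_{m=0}^{n-1}f_mf_m^\top\le\frac{h_n}{K}I_{2K}\ \textnormal{ for large } n.
\end{equation}
\end{property}

\begin{property}[{\bf Gaussian compression operator}~\cite{LiElGamal}]\label{pr:sim}
Fix $\sigma>0$ and let $\ell(\kappa)=\kappa+2\ln(1+\kappa)+4$. With a shared seed, any matrix $V$ can be encoded by a prefix-free message of expected length at most $\ell(\|V\|^2/2\sigma^2)$, so that the decoder obtains $V+\sigma\bm{Z}$, where $\bm{Z}$ has independent standard Gaussian entries.
\end{property}
\begin{IEEEproof}
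Both properties are proved in Appendix~\ref{app:tools}.
\end{IEEEproof}

\subsection{The Half-Order Strategy}\label{sec:strategy}
Time is divided into {\em cells} of $L$ iterations and {\em frames} of $n$ cells, of length $\tau=nL$. Agent $k$ has a transmission probability $\lambda_k$ and a resolution $\kappa_k>0$. Let
\begin{equation}\label{eq:par}
\Phi_k=R_{s,k}^{1/4},\qquad \varrho_k=\Tr\big[R_{s,k}^{1/2}\big],\qquad \sigma_k^2=\frac{Lh_n\varrho_k}{2\kappa_k}.
\end{equation}
All variables start at zero, and every randomization uses fresh randomness.
\begin{itemize}
\item {\em Accumulation step.} Agent $k$ updates the running sum $\bm{S}_{k,i}=\bm{S}_{k,i-1}+\bm{g}_{k,i}(\wh_{k,i-1})$.
\item {\em Synchronization step.} At every multiple $i_0$ of $\tau$, it rounds each entry of $\bm{S}_{k,i_0}/\sqrt\tau$ to one of the two nearest integers, at random and without bias. It sends the difference from the previous integer vector, using the Elias code~\cite{Elias}. The reconstruction $\Sh_{k,i_0}$ is $\sqrt\tau$ times the new integer vector.
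\item {\em Compression step.} Let $\bm{\xi}_{k,m}=\bm{S}_{k,i_0+mL}-\bm{S}_{k,i_0+(m-1)L}$. At time $i_0+tL$, for $1\le t<n$, define
\begin{equation}
\V_{k,t}=\sum_{m=1}^t\Phi_k^\dagger\,\bm{\xi}_{k,m}f_{t-m}^\top,\qquad
\widehat{\V}_{k,t}=\frac{\bm{\chi}_{k,t}}{\lambda_k}\big(\V_{k,t}+\sigma_k\bm{Z}_{k,t}\big).
\end{equation}
Here $\dagger$ is the pseudoinverse and $\bm{\chi}_{k,t}$ is a Bernoulli$(\lambda_k)$ variable drawn from the seed. The agent transmits only when $\bm{\chi}_{k,t}=1$, using Property~\ref{pr:sim}.
\item {\em Combination step.} For $i_0\le i<i_0+\tau$ and $t=\lfloor(i-i_0)/L\rfloor$, the receivers compute
\begin{align}
\Sh_{k,i}&=\Sh_{k,i_0}+\Phi_k\sum_{m=1}^t\widehat{\V}_{k,m}f_{t-m},\label{eq:dec}\\
\wh_i&=\cA_\zeta^\top\wh_{i-1}-\mu\zeta\cA^\top(\Sh_i-\Sh_{i-1}).\label{eq:loop}
\end{align}
\end{itemize}
The gradients lie in the range of $\Phi_k$ almost surely. Hence, by \eqref{eq:fact}, the coding error is
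\begin{equation}\label{eq:err}
\e_{k,i}\triangleq\Sh_{k,i}-\bm{S}_{k,L\lfloor i/L\rfloor}=(\Sh_{k,i_0}-\bm{S}_{k,i_0})+\Phi_k\sum_{m=1}^t(\widehat{\V}_{k,m}-\V_{k,m})f_{t-m}.
\end{equation}
Agent $j$ knows its own coding error, and outputs $\y_{j,i}=\wh_{j,i}+\mu\zeta p_j\e_{j,i}$.

\section{The Optimal Compression Loss}
Let the rate budgets be $r_k=x_kr$, with fixed $x_k>0$, and let the tolerated bias be $b\mu^2$. Both $r>0$ and $b\ge0$ may depend on $\mu$. We consider the regime
\begin{equation}\label{eq:regime}
\Lambda\triangleq\ln\frac{1}{r(1+b)}\to\infty,\qquad \frac{\mu\Lambda}{r}\to0.
\end{equation}
For $b=0$ this is the whole range $\mu\ln(1/\mu)\ll r\ll1$. Define
\begin{equation}\label{eq:star}
c_k\triangleq p_k\varrho_k=2\alpha_kp_k\sigma_{v,k}\Tr\big[R_{u,k}^{1/2}\big],\qquad
\mathscr{L}_j^\star\triangleq\frac{\mu^2\zeta^2\Lambda^2}{2\pi^2}\sum_{k\ne j}\frac{c_k^2}{r_k}.
\end{equation}

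\begin{theorem}[{\bf Optimal compression loss}]\label{th:main}
Let Assumptions~\ref{as:data} and~\ref{as:net} and condition \eqref{eq:regime} hold.

$i)$ On any graph, every strategy with rates at most $r_k$ and with $\mathscr{B}_j\le b\mu^2$ satisfies
\begin{equation}
\mathscr{L}_j\ge(1-o(1))\,\mathscr{L}_j^\star.
\end{equation}

$ii)$ If every agent hears every other agent, the half-order strategy can be tuned, without knowledge of $w^o$, to have rates at most $r_k$ and, for all $j$ simultaneously, $\mathscr{B}_j\le b\mu^2$ and
\begin{equation}
\mathscr{L}_j\le(1+o(1))\,\mathscr{L}_j^\star.
\end{equation}
For $b=0$ the strategy is unbiased.

$iii)$ On any graph, part $ii)$ holds with $1+o(1)$ replaced by $O(1)$, with all relayed messages counted.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Comments on Theorem~\ref{th:main}}
{\em --- The critical rate.} The uncompressed MSE is $\mu\Delta_s+o(\mu)$, with the constant $\Delta_s$ given in~\cite{Source}. Take $b=0$ and $r=\mu\ln^2(1/\mu)$. By \eqref{eq:pyth}, the best time-averaged MSE of an unbiased strategy on a fully connected graph is
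\begin{equation}
\mu\Bigg(\Delta_s+\frac{\zeta^2}{2\pi^2}\sum_{k\ne j}\frac{c_k^2}{x_k}\Bigg)+o(\mu).
\end{equation}
This has the form of the upper bound in~\cite{Source}, but it is exact and is reached at a vanishing rate. The optimal loss is monotone in the budgets. It follows that, on every graph, {\em an unbiased strategy with loss $o(\mu)$ exists if, and only if, $r/(\mu\ln^2(1/\mu))\to\infty$}.

{\em --- The price of unbiasedness.} Let $\mu\ln(1/\mu)\ll r\ll1$ and drop the bias constraint. The best loss is then of order $\mu^2/r$. It is $O(\mu^2/r)$ because part $iii)$ applies with $\Lambda$ diverging arbitrarily slowly. It is not $o(\mu^2/r)$ because the bias would be equally small and part $i)$ would apply. Unbiasedness therefore costs a factor of order $\ln^2(1/r)$. The cost builds up gradually: holding the bias to $\varepsilon\mu^2/r$, with $r\le\varepsilon\ll1$, costs a factor of order $\ln^2(1/\varepsilon)$.

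{\em --- Why half an integration.} At low rates, the error of an unbiased code is proportional to the product of the energies of its encoding and decoding filters. Over $n$ steps this product is $n$ if we compress the increments and then sum them, as differential compression does. It is again $n$ if we sum first. Half an integration on each side reduces it to about $\ln^2n/\pi^2$. The $K$ complex orders give $K$ exact factorizations with almost this energy and almost orthogonal filters. A message can then be long, which makes its overhead negligible, while each entry is described at low signal-to-noise ratio, where unbiased coding is most efficient.

\section{Optimized Resource Allocation}
\subsection{Optimal Shares of a Total Budget}
Let the rates add up to at most $X$, and let \eqref{eq:regime} hold with $r=X$. By Theorem~\ref{th:main} and the Cauchy-Schwarz inequality, every strategy whose biases are at most $b\mu^2$ obeys
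\begin{equation}\label{eq:total}
\frac1N\sum_{j=1}^N\mathscr{L}_j\ge(1-o(1))\,\mathscr{L}^\star_{\rm net},\qquad
\mathscr{L}^\star_{\rm net}\triangleq\Big(1-\frac1N\Big)\frac{\mu^2\zeta^2\Lambda^2}{2\pi^2X}\Bigg(\sum_{k=1}^Nc_k\Bigg)^2.
\end{equation}
Shares that vary with $\mu$ are covered: pass to a subsequence on which they converge to $x_k$, apply the theorem with $x_k+\varepsilon$, and let $\varepsilon\to0$. On a fully connected graph, equality is attained by
\begin{equation}\label{eq:alloc}
r_k=X\,\frac{c_k}{c_1+\cdots+c_N}.
\end{equation}
The optimal rate is thus proportional to the Perron weight, whereas the high-resolution quantizer rule of~\cite{Source} is logarithmic in it. For white regressors, \eqref{eq:alloc} has the same proportions as the interior solution found in~\cite{Source} for sparsifiers. Those proportions are therefore optimal over all strategies in our regime. For colored regressors, $\Tr[R_{u,k}^{1/2}]$ replaces $(M\,\Tr[R_{u,k}])^{1/2}$.

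\subsection{Large Networks}
A {\em backbone} is a set of agents that induces a strongly connected subgraph, such that every other agent hears one of its members and is heard by one of its members.

\begin{theorem}[{\bf Negligible cost of relaying}]\label{th:large}
For every $\varepsilon>0$ and $\beta\ge1$ there is $\delta>0$ with the following property. Suppose that $\max_kc_k\le(\beta/N)\sum_kc_k$ and that the graph has a backbone of size $N_b$ with $N_bM\ln N\le\delta N$. Then, under the hypotheses of Theorem~\ref{th:main} with $r=X$, and for small $\mu$, some strategy has total rate at most $X$ (relayed messages included), biases at most $b\mu^2$, and average loss at most $(1+\varepsilon)\mathscr{L}^\star_{\rm net}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:large}.
\end{IEEEproof}

A connected undirected graph of minimum degree $D$ has a dominating set of size at most $N(1+\ln(D+1))/(D+1)$~\cite[Ch.~1]{Alon}, and hence a backbone at most three times as large. For fixed $M$ and comparable $c_k$, the bound \eqref{eq:total} is thus asymptotically exact on all such graphs with $D\gg\ln^2N$. There the topology affects the optimal loss only through the Perron eigenvector.

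\section{Conclusion}
We found the optimal trade-off between rate, bias and compression loss for diffusion regression at small step-sizes and low rates. Unbiasedness costs a squared logarithm, half-order integration is optimal, and rates should be proportional to the coefficients $c_k$. The results are asymptotic, with corrections that decay slowly, and the strategy uses a shared seed and the matrices $R_{s,k}$. On sparse graphs such as rings we determined the order of the loss but not its constant. That constant, and the extension to non-quadratic costs, remain open.

\appendices

\section{Useful Recursions}\label{app:rec}
Let $\bm{\mathcal{H}}_i=\textnormal{blkdiag}\{\bm{H}_{k,i}\}$ and $\bm{\mathcal{F}}_i=\cA_\zeta^\top-\mu\zeta\cA^\top\bm{\mathcal{H}}_i$. Write $x=\one\otimes\bar x+\check x$. The matrix $\cA_\zeta^\top$ fixes the first component, and has spectral radius less than one on the invariant subspace $\{\bar x=0\}$. Choose a Euclidean norm $|\cdot|$ on that subspace in which it contracts by a factor $\gamma<1$, and set $|x|^2=\|\bar x\|^2+|\check x|^2$. With $G=\sum_kp_k\E\bm{H}_{k,i}$, which is positive definite, expanding the square gives
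\[
\E|\bm{\mathcal{F}}_ix|^2\le\|\bar x\|^2+\gamma^2|\check x|^2-2\mu\zeta\,\bar x^\top G\bar x+C\mu\big(\|\bar x\||\check x|+|\check x|^2\big)+C\mu^2|x|^2.
\]
The mixed term is at most $\frac12(1-\gamma^2)|\check x|^2+O(\mu^2)\|\bar x\|^2$. Hence there is $\nu>0$ such that, for small $\mu$,
\begin{equation}\label{eq:contr}
\E|\bm{\mathcal{F}}_ix|^2\le(1-\nu\mu)^2|x|^2.
\end{equation}

\begin{IEEEproof}[Proof of Property~\ref{pr:ref}]
The error $\widetilde\w_i=\w_i-\one\otimes w^o$ obeys $\widetilde\w_i=\bm{\mathcal{F}}_i\widetilde\w_{i-1}-\mu\zeta\cA^\top\bm{s}_i$, and the two terms are uncorrelated. Thus $\E|\widetilde\w_i|^2\le(1-\nu\mu)^2\E|\widetilde\w_{i-1}|^2+C\mu^2$, which gives the first bound. The gradients then have second moments $O(1)$ in steady state. The second bound follows from $|\check\w_i|\le\gamma|\check\w_{i-1}|+C\mu\|\bm{g}_i(\w_{i-1})\|$.
\end{IEEEproof}

\begin{lemma}[{\bf Response to errors in the running sums}]\label{lem:resp}
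Let $\e_0=0$, and let $\e_i$ be square-integrable functions of the data up to time $i$ and of the randomization. Define their response by $\bm{D}_0=0$ and
\[
\bm{D}_i=\bm{\mathcal{F}}_i\bm{D}_{i-1}-\mu\zeta\cA^\top(\e_i-\e_{i-1}).
\]
Then $\bm{D}_i=-\mu\zeta\,\one\otimes\bar\e_i+\bm{\phi}_i+\bm{\psi}_i$, where $\bm{\phi}_i$ and $\bm{\psi}_i$ are linear in the errors, with coefficients that depend only on the data, and
\begin{equation}\label{eq:phipsi}
\|\bm{\phi}_i\|_2\le C\mu\sum_{m\le i}\gamma^{i-m}\|\e_m-\e_{m-1}\|_2,\qquad
\|\bm{\psi}_i\|_2\le C\mu^2\sum_{m<i}(1-\nu\mu)^{i-m}\|\e_m\|_2.
\end{equation}
In particular, $\|\bm{D}_i\|_2\le C\mu\max_{m\le i}\|\e_m\|_2$ and $\limsup_i\|\bm{D}_i\|_2\le C\mu\limsup_i\|\e_i\|_2$.
\end{lemma}
\begin{IEEEproof}
Let $\bm{D}^0_i$ solve the same recursion with $\cA_\zeta^\top$ in place of $\bm{\mathcal{F}}_i$. Its Perron average telescopes to $-\mu\zeta\bar\e_i$. Its other component, $\bm{\phi}_i$, contracts by $\gamma$, which gives the first bound. The difference $\bm{\psi}_i=\bm{D}_i-\bm{D}_i^0$ satisfies
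\[
\bm{\psi}_i=\bm{\mathcal{F}}_i\bm{\psi}_{i-1}-\mu\zeta\cA^\top\bm{\mathcal{H}}_i\bm{D}^0_{i-1}.
\]
Since $\bm{\mathcal{H}}_i$ is independent of the past, \eqref{eq:contr} gives $\|\bm{\psi}_i\|_2\le C\mu\sum_{m<i}(1-\nu\mu)^{i-m}\|\bm{D}_m^0\|_2$. Substitute $\|\bm{D}^0_m\|_2\le C\mu\sum_{l\le m}\gamma^{m-l}\|\e_l\|_2$ and use $1-\nu\mu\ge(1+\gamma)/2$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\subsection{Lower Bound}
We use the product structure of communication protocols, a standard tool in information complexity~\cite{BarYossef}. Let $\cM$ consist of the seed and all messages of the first $T$ iterations. Let $\bm{Y}_k$ consist of the data and private randomness of agent $k$, and let $I_k$ be the expected length of its messages in $\cM$.

\begin{lemma}[{\bf Information in the messages}]\label{lem:rect}
The variables $\bm{Y}_1,\ldots,\bm{Y}_N$ are independent given $\cM$, and $I(\bm{Y}_k;\cM)\le I_k$.
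\end{lemma}
\begin{IEEEproof}
Fix the seed. The event that an initial segment of messages takes given values is an intersection of $N$ events, each involving one $\bm{Y}_k$. Conditioning on it preserves independence. In the chain rule for $I(\bm{Y}_k;\cM)$, a message of another agent therefore contributes zero. A message of agent $k$ contributes at most its conditional entropy, which is at most its expected length.
\end{IEEEproof}

Fix an integer $L_0$. In this subsection, cells and frames are defined by
\[
L=L_0\lceil1+b\rceil,\qquad n=\lceil1/(rL)\rceil,\qquad \tau=nL.
\]
By \eqref{eq:regime}, $\ln n=\Lambda+O(1)$, $\tau=O(1/r)$ and $\mu\tau\to0$. The horizon $T$ is a multiple of $\tau$. We let first $T\to\infty$, then $\mu\to0$, and finally $L_0\to\infty$.

{\em Step 1: Gaussian test variables.} For each agent $k\ne j$ and each cell, consider $L^{-1/2}$ times the sum of $\bm{s}_{k,i}$ over the cell. As $L\to\infty$ it converges to $\mathcal{N}(0,R_{s,k})$ in law and in second moment, hence in quadratic Wasserstein distance~\cite[Thm.~6.9]{Villani}. From this sum and independent auxiliary randomness we can therefore generate a vector $\z\sim\mathcal{N}(0,I_M)$ whose cross-covariance $C_k$ with the normalized sum tends to $R_{s,k}^{1/2}$ as $L\to\infty$. By exchangeability,
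\begin{equation}\label{eq:exch}
\E\,\bm{s}_{k,i}\z^\top=C_k/\sqrt L\quad\textnormal{for each $i$ in the cell},
\end{equation}
and $\z$ is independent of all other gradient noises. Stack these vectors over the horizon into a standard Gaussian vector $\z_k$. We add the auxiliary randomness to $\bm{Y}_k$; the strategy does not use it.

{\em Step 2: A nuclear-norm inequality.} By Lemma~\ref{lem:rect},
\[
\widehat\z_k\triangleq\E[\z_k\,|\,\cM,\bm{Y}_j]=\E[\z_k\,|\,\cM],\qquad \E\,\widehat\z_k\widehat\z_l^\top=\E\,\z_k\z_l^\top=0\quad(k\ne l).
\]
A law with mean $m$ has relative entropy at least $\|m\|^2/2$ from the standard Gaussian. Therefore $\E\|\widehat\z_k\|^2\le2I(\z_k;\cM)\le2I_k$.

Let $\y^c$ stack the outputs $\y_{j,1},\ldots,\y_{j,T}$ after subtracting from each its arithmetic mean over its frame. We may assume that it is square-integrable. It is a function of $(\cM,\bm{Y}_j)$, so $\Gamma_k\triangleq\E\,\y^c\z_k^\top=\E\,\y^c\widehat\z_k^\top$. Let $O_k$ be the partial isometry in the polar decomposition of $\Gamma_k$. The vectors $O_k\widehat\z_k$ are mutually orthogonal in $L^2$, have mean square at most $2I_k$, and have inner product $\|\Gamma_k\|_*$ with $\y^c$. Bessel's inequality gives
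\begin{equation}\label{eq:bessel}
\E\|\y^c\|^2\ge\sum_{k\ne j}\frac{\|\Gamma_k\|_*^2}{2I_k}.
\end{equation}

{\em Step 3: Evaluating the nuclear norm.} On a frame $i_0<i\le i_0+\tau$, \eqref{eq:grad} and \eqref{eq:ref} give
\begin{equation}\label{eq:frame}
\E[\y_{j,i}\,|\,\textnormal{data}]=\bar\w_{i_0}-\mu\zeta\sum_{m=i_0+1}^i(\bar{\bm{s}}_m+\bm{\eta}_m)+\bm{\delta}_i,
\end{equation}
where $\bm{\eta}_m=\sum_lp_l\bm{H}_{l,m}(\w_{l,m-1}-w^o)$ and $\bm{\delta}_i=\E[\y_{j,i}\,|\,\textnormal{data}]-\bar\w_i$. Property~\ref{pr:ref} and the bias constraint imply
\[
\langle\E\|\bm{\eta}_i\|^2\rangle=O(\mu),\qquad \langle\E\|\bm{\delta}_i\|^2\rangle=O(\mu^2(1+b)).
\]
The outputs and $\z_k$ are independent given the data, so $\Gamma_k$ can be computed from \eqref{eq:frame}.

Let $E_\tau$ be the $\tau\times\tau$ lower triangular matrix of ones, $P$ the projector that removes the frame mean, and $W$ the $\tau\times n$ matrix whose columns are the normalized indicators of the cells. Let $\bm{\eta},\bm{\delta},\z$ be stacked over one frame. By \eqref{eq:exch}, the diagonal block of $\Gamma_k$ for this frame is
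\begin{equation}\label{eq:block}
-\mu\zeta p_k(PE_\tau W)\otimes C_k-\mu\zeta(PE_\tau\otimes I_M)\,\E\,\bm{\eta}\z^\top+(P\otimes I_M)\,\E\,\bm{\delta}\z^\top.
\end{equation}
For any random vector $\bm{x}$ we have $\|\E\,\bm{x}\z^\top\|\le\|\bm{x}\|_2$. Using $\|UV\|_*\le\|U\|\|V\|$, the second term has nuclear norm at most $C\mu\tau\|\bm{\eta}\|_2$. The third has rank at most $nM$, hence nuclear norm at most $\sqrt{nM}\|\bm{\delta}\|_2$. By Jensen's inequality, their long-run averages over the frames are
\[
O(\mu\tau\sqrt{\mu\tau})\quad\textnormal{and}\quad O\big(\mu\sqrt{n\tau(1+b)}\big),
\]
and both are $O(\mu\tau)$.

The singular values of $E_n$ are $1/\big(2\sin\frac{(2l-1)\pi}{4n+2}\big)$, for $1\le l\le n$ (see, e.g., \cite{HUU}). Since $\sin x\le x$, they add up to at least $(n/\pi)\ln n$. Moreover, $W^\top E_\tau W=LE_n-\frac{L-1}{2}I_n$, while $(I-P)E_\tau W$ has rank one and norm at most $\tau$. Thus
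\[
\|PE_\tau W\|_*\ge\|W^\top E_\tau W\|_*-\tau\ge\frac{\tau}{\pi}\ln n-\frac{3\tau}{2}.
\]
The nuclear norm of a matrix is at least the sum of those of its diagonal blocks. We conclude that
\begin{equation}\label{eq:nuc}
\liminf_{T\to\infty}\frac{\|\Gamma_k\|_*}{T}\ge\frac{\mu\zeta p_k\|C_k\|_*\Lambda}{\pi}-O(\mu).
\end{equation}

{\em Step 4: Conclusion.} In steady state, within a frame,
\[
\|\w_{j,i}-\bar\w_{i_0}\|_2=O(\mu+\mu\sqrt\tau+\mu\tau\sqrt\mu)=O(\mu/\sqrt r).
\]
Centering is a projection that removes $\bar\w_{i_0}$, so
\[
\limsup_{T\to\infty}\|\y^c\|_2/\sqrt T\le\sqrt{\mathscr{L}_j}+O(\mu/\sqrt r).
\]
Combine this with \eqref{eq:bessel}, \eqref{eq:nuc} and $\limsup_TI_k/T\le r_k$. Since $\Lambda\to\infty$,
\[
\mathscr{L}_j\ge(1-o(1))\frac{\mu^2\zeta^2\Lambda^2}{2\pi^2}\sum_{k\ne j}\frac{p_k^2\|C_k\|_*^2}{r_k}.
\]
As $L_0\to\infty$, $\|C_k\|_*\to\varrho_k$ uniformly over $L\ge L_0$. This proves part $i)$.

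\subsection{Analysis of the Code}
We now use the strategy of Sec.~\ref{sec:strategy} with
\begin{equation}\label{eq:tuning}
L=1+\lfloor b/C_0\rfloor,\qquad n=\lceil\Lambda/(rL)\rceil,
\end{equation}
where $C_0$ is the constant in Lemma~\ref{lem:loop} below. Then $rL\to0$, $\ln n\sim\Lambda$, $\tau\sim\Lambda/r$ and $\mu\tau\to0$. We keep $K$, $\kappa_k$ and $\lambda_k/(rL)$ fixed, so that $\lambda_k<1$ for small $\mu$. Let
\[
\epsilon_i=\max_{\max(0,i-\tau)\le m<i}\|\wh_m-\one\otimes w^o\|_2.
\]
We call the rounding errors and the differences $\widehat\V_{k,t}-\V_{k,t}$ {\em injections}. Each has zero mean given all the data and all earlier randomizations. In particular, distinct injections are uncorrelated given the data. By \eqref{eq:err}, $\e_i$ is a deterministic linear combination of the injections of its frame $i_0\le i<i_0+\tau$. All variables are square-integrable by induction, because $\bm{\mathcal{H}}_i$ is square-integrable and independent of the past.

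\begin{lemma}[{\bf Error and rate of the code}]\label{lem:code}
For small $\mu$ and all $i$,
\begin{equation}\label{eq:gain}
\|\e_{k,i}\|_2\le C\big(\Lambda/\sqrt r+\tau\epsilon_i\big).
\end{equation}
If $\limsup_i\tau\epsilon_i^2=o(\Lambda)$, the rate of agent $k$ is at most $\lambda_k\ell(\kappa_k)/L+o(r)$, and
\begin{align}
\limsup_{i\to\infty}\E\|\e_{k,i}\|^2&\le(1+o(1))\frac{Lh_n^2\varrho_k^2}{\lambda_k}\Big(\frac{1}{2\kappa_k}+\frac1K\Big),\label{eq:var}\\
\big\langle\E\|\e_{k,i}-\e_{k,i-1}\|^2\big\rangle&=o(\Lambda^2/r).\label{eq:incr}
\end{align}
\end{lemma}
\begin{IEEEproof}
We drop the index $k$. Split $\V_t=\V'_t+\V''_t$ according to the two terms of \eqref{eq:grad}. The gradient noises are independent over time and $\Tr[R_s]\le\varrho^2$. Hence \eqref{eq:gram} gives, for every vector $f$,
\begin{equation}\label{eq:Vmom}
\E\|\V'_t\|^2\le Lh_n\varrho,\qquad \E\|\Phi\V'_tf\|^2\le\frac{Lh_n\varrho^2}{K}\|f\|^2.
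\end{equation}
Since $\sum_{m<n}\|f_m\|=O(\sqrt n)$, we also have $\|\V_t''\|_2\le C\sqrt nL\,\epsilon_i$ for all cells completed by time $i$ in the current frame. Finally,
\begin{equation}\label{eq:inj}
\E\|\Phi(\widehat\V_t-\V_t)f\|^2\le\frac{\sigma^2\varrho\|f\|^2+\E\|\Phi\V_tf\|^2}{\lambda}.
\end{equation}
Add these variances according to \eqref{eq:err}. The rounding error contributes at most $M\tau/4=O(\Lambda/r)$. Since $h_n/\lambda=O(n)$, we obtain \eqref{eq:gain}.

Under the additional hypothesis, $\E\|\V_t''\|^2\le CL\tau\epsilon_i^2=o(Lh_n)$ in steady state. The bounds \eqref{eq:Vmom} then hold for $\V_t$ up to a factor $1+o(1)$, and \eqref{eq:var} follows from \eqref{eq:par} and \eqref{eq:inj}.

Inside a frame, a nonzero increment of $\e_i$ has coefficients $f_m-f_{m-1}$ (with $f_{-1}=0$), whose total energy is $O(1)$ instead of $h_n$. Its variance is therefore $O(\Lambda/r)$. At frame boundaries the variance is $O(\Lambda^2/r)$, but these form a fraction $1/\tau\to0$ of the iterations. This gives \eqref{eq:incr}.

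In steady state $\E\|\V_t\|^2/2\sigma^2\le\kappa+o(1)$. Since $\ell$ is concave and increasing, the compression steps use rate at most $\lambda\ell(\kappa)/L+o(r)$. The integer vector sent at a synchronization has second moment $O(1+\tau\epsilon_i^2)=O(\Lambda)$. Its expected length is thus $O(\ln\Lambda)$, which adds a rate $O(\ln\Lambda/\tau)=o(r)$.
\end{IEEEproof}

\subsection{Closing the Loop}
\begin{lemma}[{\bf Effect of the code on the iterates}]\label{lem:loop}
Let \eqref{eq:loop} be run with $\Sh_i=\bm{S}_{L\lfloor i/L\rfloor}+\e_i$, where $\e_i$ is a deterministic linear combination of the injections made so far in its frame and obeys \eqref{eq:gain}. Then $\limsup_i\tau\epsilon_i^2=o(\Lambda)$. For small $\mu$, the bias of $\wh_{j,i}$ is at most $C_0\mu^2(L-1)$, where $C_0$ depends only on the model, and $\wh_{j,i}$ is unbiased if $L=1$. If \eqref{eq:incr} also holds, then
\begin{equation}\label{eq:dominant}
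\big\langle\E\|\wh_{j,i}-\w_{j,i}+\mu\zeta\bar\e_i\|^2\big\rangle=o(\mu^2\Lambda^2/r).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\e'_i=\bm{S}_{L\lfloor i/L\rfloor}-\bm{S}_i$. It involves at most $L-1$ gradients, so
\begin{equation}\label{eq:stale}
\|\e_i'\|_2\le C\sqrt{L-1}+C(L-1)\epsilon_i.
\end{equation}
Subtracting \eqref{eq:ref} from \eqref{eq:loop} shows that $\wh_i-\w_i$ is the response to $\e_i+\e'_i$. Lemma~\ref{lem:resp} and \eqref{eq:gain} give
\[
\|\wh_i-\w_i\|_2\le C\mu\Lambda/\sqrt r+C\mu\tau\max_{m\le i}\epsilon_m.
\]
Since $\mu\tau\to0$ and $\|\w_i\|_2$ is bounded, induction shows that $\epsilon_i$ is bounded. The limit superior version of the inequality, together with Property~\ref{pr:ref}, then yields $\limsup_i\epsilon_i=O(\sqrt\mu+\mu\Lambda/\sqrt r)$. Hence
\[
\limsup_{i\to\infty}\tau\epsilon_i^2=O(\mu\tau+\mu^2\tau^2\Lambda)=o(\Lambda).
\]
In steady state it follows that $\|\e_i\|_2=O(\Lambda/\sqrt r)$ and $L\epsilon_i^2=o(\Lambda/n)=o(1)$.

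By \eqref{eq:stale} and Lemma~\ref{lem:resp}, the response to $\e'_i$ has steady-state mean square at most $C_0\mu^2(L-1)=o(\mu^2/r)$. The constants in those two bounds do not depend on the tuning, so neither does $C_0$. The response to $\e_i$ has zero mean given the data. This proves the statements on the bias.

It remains to bound the terms $\bm{\phi}_i$ and $\bm{\psi}_i$ in the response to $\e_i$. By \eqref{eq:phipsi} and \eqref{eq:incr}, $\langle\E\|\bm{\phi}_i\|^2\rangle=o(\mu^2\Lambda^2/r)$. For $\bm{\psi}_i$, split the sequence $\e_i$ into its restrictions to the individual frames. Their contributions to $\bm{\psi}_i$ involve disjoint sets of injections, with coefficients that depend only on the data, so they are orthogonal. Applying \eqref{eq:phipsi} and the Cauchy-Schwarz inequality to each frame gives
\[
\E\|\bm{\psi}_i\|^2\le C\mu^4\tau\sum_{m<i}(1-\nu\mu)^{2(i-m)}\E\|\e_m\|^2.
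\]
In steady state this is $O(\mu\tau)\,\mu^2\Lambda^2/r$, and \eqref{eq:dominant} follows.
\end{IEEEproof}

\subsection{Upper Bounds}
Choose $\kappa_k=\sqrt K$ and $\lambda_k=(1-1/K)Lr_k/\ell(\sqrt K)$. By Lemmas~\ref{lem:code} and~\ref{lem:loop} and by \eqref{eq:tuning}, the rate and bias constraints hold for small $\mu$. The correction $\mu\zeta p_j\e_{j,i}$ in the output has zero mean given the data, and cancels the $j$-th term of $\mu\zeta\bar\e_i$. The errors of different agents are uncorrelated. Hence \eqref{eq:dominant}, \eqref{eq:var} and \eqref{eq:gram} give
\[
\limsup_{\mu\to0}\frac{\mathscr{L}_j}{\mathscr{L}_j^\star}\le\frac{\cosh^2(\pi/K)}{1-1/K}\cdot\frac{\ell(\sqrt K)}{\sqrt K}\Big(1+\frac{2}{\sqrt K}\Big).
\]
The right-hand side tends to one as $K\to\infty$. Letting $K$ grow sufficiently slowly as $\mu\to0$ proves part $ii)$.

For part $iii)$, run the same strategy with all rates equal to $\min_kr_k/N$. Let each agent repeat every message of the others once, at the iteration after it first hears it. The schedule depends only on the seed, and the budgets are respected. By \eqref{eq:loop}, $\wh_{j,i}$ depends on $\Sh_{k,i-m}$ only if the distance from $k$ to $j$ is at most $m+1$. The messages that agent $j$ needs have therefore arrived by time $i$, and the iterates are those of the fully connected graph.\hfill$\blacksquare$

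\section{Proof of Theorem~\ref{th:large}}\label{app:large}
Use \eqref{eq:tuning} with $r=X$, fix $K$, and let $c=\sum_kc_k$. The constants implied by $O(\cdot)$ in this appendix depend only on $\beta$. Each agent encodes its running sum twice, with independent randomizations. All forwarding is completed within the iteration.

The first code is {\em coarse}. It has rate at most $X/(KN^2)$ and is flooded to all agents, at total cost at most $X/K$. Call its reconstruction $\Sh'_{k,i}$.

The second code has $\kappa_k=\sqrt KNc_k/c\le\beta\sqrt K$, and all agents use the {\em same} variables $\bm{\chi}_t$, with a common probability $\lambda$. The errors made by all agents in one compression step now count as a single injection. The synchronization messages are flooded, at cost $o(X)$. Each compression message goes to one backbone agent that hears it; a backbone agent handles its own.

Let $v=\sum_kp_k^2\sigma_k^2\varrho_k=Lh_nc^2/(2N\sqrt K)$. When $\bm{\chi}_t=1$, each backbone agent adds the matrices $p_k\Phi_k(\V_{k,t}+\sigma_k\bm{Z}_{k,t})$ assigned to it. It rounds the entries of the sum, independently and without bias, to multiples of $(v/(N_bMK))^{1/2}$. The resulting integer matrices are added along a spanning in-tree of the backbone, and the total is broadcast along an out-tree. Each backbone agent makes at most two such transmissions. By the linearity of \eqref{eq:dec}, all agents obtain a reconstruction $\Sh''_i$ of $\sum_kp_k\bm{S}_{k,L\lfloor i/L\rfloor}$. They run \eqref{eq:loop} with
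\[
\Sh_{k,i}=\Sh'_{k,i}-\sum_lp_l\Sh'_{l,i}+\Sh''_i
\]
and output $\wh_{j,i}$.

The proofs of \eqref{eq:gain} and \eqref{eq:incr} apply to both codes and to the new rounding errors. Lemma~\ref{lem:loop} therefore applies, and $\bar\e_i$ is the error of $\Sh_i''$ alone. To evaluate it, use \eqref{eq:inj} for the aggregated matrix. The Gaussian noises contribute $v\|f\|^2$ to the numerator, and the new rounding errors at most $v\|f\|^2/K$. The matrices $\V'_{k,t}$ are independent across agents, so by \eqref{eq:Vmom} the signals contribute at most $(1+o(1))Lh_n\|f\|^2\sum_kc_k^2/K$. Since $\sum_kc_k^2\le\beta c^2/N$,
\begin{equation}\label{eq:largeloss}
\mathscr{L}_j\le\mu^2\zeta^2\,\frac{Lh_n^2c^2}{2\lambda N\sqrt K}\big(1+O(K^{-1/2})+o(1)\big).
\end{equation}
By the same estimates, each forwarded integer matrix has steady-state mean square $O(N_bK)$ per entry, on average over its $2KM$ entries. Its expected length under the Elias code is $O(KM\ln(N_bK))$. By the concavity of $\ell$, the total rate is at most
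\begin{equation}\label{eq:largerate}
\frac{\lambda N\sqrt K}{L}\Bigg[\frac{\ell(\sqrt K)}{\sqrt K}+O\Bigg(\frac{N_bM\sqrt K\ln(N_bK)}{N}\Bigg)\Bigg]+\frac XK+o(X).
\end{equation}
Choose $\lambda$ so that the first term equals $(1-2/K)X$. Take $K$ large, and then $\delta$ small. The bracket in \eqref{eq:largerate} is then close to one, and $N$ is large. Substituting $\lambda$ in \eqref{eq:largeloss} and using \eqref{eq:gram} proves the theorem.\hfill$\blacksquare$

\section{Proofs of Properties~\ref{pr:bank} and~\ref{pr:sim}}\label{app:tools}
\begin{IEEEproof}[Proof of Property~\ref{pr:bank}]
The conjugate of $a_m(\theta)$ is $a_m(-\theta)$, and the two generating functions multiply to $(1-z)^{-1}$. Hence $\sum_{m\le t}a_m(\theta)a_{t-m}(-\theta)=1$. Taking real parts and averaging over $\theta_l$ gives \eqref{eq:fact}. By Stirling's formula,
\[
a_m(\theta)=\frac{m^{-1/2+\imath\theta}}{\Gamma(\frac12+\imath\theta)}\big(1+O(1/m)\big),\qquad \big|\Gamma(\tfrac12+\imath\theta)\big|^2=\frac{\pi}{\cosh\pi\theta}.
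\]
Together with $a_m-a_{m-1}=(\imath\theta-\frac12)a_{m-1}/m$, this gives the decay bounds. For fixed real $\varphi\ne0$, the sums $\sum_{m=1}^nm^{-1+\imath\varphi}$ are bounded in $n$. Thus $\sum_{m<n}a_m(\theta)a_m(\theta')$ is bounded unless $\theta'=-\theta$, in which case it is $\pi^{-1}\cosh(\pi\theta)\ln n+O(1)$. The $\theta_l$ are positive and distinct. Therefore $(\pi/\ln n)\sum_{m<n}f_mf_m^\top$ converges to a diagonal matrix with entries $\cosh(\pi\theta_l)/(2K)$, each repeated twice. Since $\cosh(\pi/3)<2$, \eqref{eq:gram} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Property~\ref{pr:sim}]
We recall the Poisson construction of~\cite{LiElGamal,LiAnantharam}. Let $P$ and $Q$ be the laws of $V+\sigma\bm{Z}$ and $\sigma\bm{Z}$, and let $\rho=dP/dQ$. Their relative entropy is $\kappa=\|V\|^2/2\sigma^2$. The seed is a Poisson process $(\bm{Y}_m,\bm{T}_m)$ with intensity $Q\times\textnormal{Leb}$, listed by increasing $\bm{T}_m>0$. The points $(\bm{Y}_m,\bm{T}_m/\rho(\bm{Y}_m))$ form a Poisson process with intensity $P\times\textnormal{Leb}$. The encoder sends the index $\bm{J}$ that minimizes the second coordinate. Then $\bm{Y}_{\bm{J}}\sim P$, and the minimum is an independent unit exponential.

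Given the selected point, the other original points form a Poisson process with intensity at most $Q\times\textnormal{Leb}$. Hence $\E[\bm{J}\,|\,\bm{Y}_{\bm{J}}]\le1+\rho(\bm{Y}_{\bm{J}})$. From $\ln(1+\rho)\le\ln\rho+1/\rho$ we get $\E\ln\bm{J}\le\kappa+1$. The Elias code~\cite{Elias} uses at most $\log_2J+2\log_2(1+\log_2J)+1$ bits for the integer $J$. By Jensen's inequality, its expected length is at most $\ell(\kappa)$ nats.
\end{IEEEproof}

\end{document}
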